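# A Bernstein–von Mises theorem for Matérn hyperparameters in the planar Darcy problem, down to the exponential covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Bayesian inversion treats the covariance parameters of a Gaussian random field as unknowns. We determine how much can be learned about them from pressure data. We consider Darcy flow in the unit square with a smooth, strictly positive source and homogeneous Dirichlet conditions. The log-permeability is a single draw from a centred Matérn field with smoothness $\nu\ge 1/2$. The pressure is observed at $n$ grid points with Gaussian noise of known variance. We prove that the marginal likelihood of the hyperparameters is locally asymptotically mixed normal, and we compute its random Fisher information. The posterior of the smoothness and the spectral amplitude is asymptotically Gaussian. If the variance and smoothness of the field are known, then the correlation length is learned at the exact rate $n^{-1/(2\nu+4)}$, with an explicit constant. If all three parameters are unknown, then the posterior of the correlation length converges to the non-degenerate posterior given the exact log-permeability. The results hold for the full nonlinear model and include the exponential covariance.

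## 1 Introduction

Spatially varying inputs of partial differential equations (PDEs) are commonly modelled by Gaussian random fields. Their variance, correlation length and smoothness are rarely known, and the solution of a Bayesian inverse problem can depend strongly on them. Hierarchical models therefore infer these *hyperparameters* from the data. In groundwater hydrology this idea goes back at least to [13], where the flow equation is linearised. Much recent work makes hierarchical inversion computationally feasible for the nonlinear equation, see e.g. [7, 14, 20, 21, 22].

Latz, Eisenberger and Ullmann [14] use a reduced basis sampler to estimate the correlation length of an exponentially correlated log-permeability from 49 pressure values. For the true lengths $0.5$ and $1.1$ they obtain the posterior means $0.41$ and $0.44$, and they attribute this to an uninformative likelihood. We ask how informative this likelihood is. The following special case of Corollary 2.4 gives the asymptotic answer for the untruncated version of their model.

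**Example 1.1.** Let $-\nabla\cdot(e^\theta\nabla p)=f$ in $D=(0,1)^2$ and $p=0$ on $\partial D$, with $f$ smooth and positive on $\overline D$. Let $\theta$ be centred Gaussian with covariance $\sigma^2e^{-|x-x'|/\ell_0}$, where $\sigma$ is known. We observe $p$ on a regular grid of $n$ points with noise variance $\varsigma^2$. Suppose the prior density of $\ell$ is bounded, has compact support in $(0,\infty)$, and is continuous and positive at $\ell_0$. Then the posterior of $\log\ell$ is asymptotically Gaussian with variance
$$
\frac{8\pi^{3/2}}{\Gamma(8/5)\,\Gamma(9/10)}\left(\frac{\ell_0\,\varsigma^2}{2\pi\sigma^2 n}\right)^{2/5}\left(\int_D|\nabla p|^{4/5}\,\mathrm dx\right)^{-1}.
$$

Thus the correlation length can be learned, but halving the posterior standard deviation takes 32 times as many observations. Moreover, the precision depends on the realisation of the field, through a fractional power of the pressure gradient.

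We recall what is known for Gaussian observation models. In a bounded planar domain, the variance and correlation length of a Matérn field cannot both be estimated consistently [25]. For direct observations without noise, the limiting posterior is derived in [15]. For direct noisy observations, see [4] in one dimension, [23] for asymptotic normality under eigenvalue assumptions, and [16] for posterior contraction rates. Consistency of hyperparameter estimates in linear inverse problems is studied in [6]. These works rely on an explicit Gaussian marginal likelihood.

The theory of nonlinear inverse problems mostly concerns a fixed unknown coefficient. See [9] for posterior contraction in the Darcy problem, [18] for obstructions to Gaussian limits for functionals of the coefficient, and [17] for a semiparametric Bernstein–von Mises theorem in a parabolic model. The closest analogues of our likelihood expansion are those for the volatility of a one-dimensional noisy diffusion [10] or a discretely observed diffusion [11]. To our knowledge, neither the exact rate nor the limit law of the hyperparameter posterior was known in the Darcy problem, for any smoothness.

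Here the marginal likelihood is a non-Gaussian integral over a function space, and we do not evaluate it. The information lies near the frequency $K$ at which signal and noise are comparable. We couple neighbouring models by mixing the Fourier modes of the field with those of the noise near this frequency. This is a form of partial non-centring [19]. We then show that the likelihood ratio of the coupling is asymptotically a function of the data.

Rough fields cause two difficulties. First, our bound for the error of the coupling exceeds the noise level by a factor $K^{1/2}$. We remove this error with two successive Cameron–Martin shifts of the field. Second, for $\nu=1/2$ the nonlinear corrections to the pressure spectrum can be as large as the statistical error. We show that they depend stably on the coarse part of the field and can be estimated. Both steps use the positivity of $f$.

In §2 we describe the model and state the results. §3 contains deterministic estimates for the forward map. The coupling is constructed in §4 and the statistics in §5. In §6 we prove the main results. Proofs of auxiliary results are given in Appendix A.

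## 2 Mathematical and statistical framework

### 2.1 The hierarchical model

Let $D=(0,1)^2$. For $\theta\in C(\overline D)$ let $p=G(\theta)\in H_0^1(D)$ solve
$$
-\nabla\cdot(e^\theta\nabla p)=f. \tag{2.1}
$$
The Matérn covariance with standard deviation $\sigma$, smoothness $\nu$ and correlation length $\ell$ is
$$
c_\tau(x)=\frac1{(2\pi)^2}\int_{\mathbb R^2}\frac{e^{2t}\,e^{ik\cdot x}}{(2\nu/\ell^2+|k|^2)^{\nu+1}}\,\mathrm dk,\qquad e^{2t}=4\pi\nu\sigma^2(2\nu/\ell^2)^\nu .
$$
We use the hyperparameter $\tau=(t,\nu,\ell)$ and call $e^t$ the *spectral amplitude*. Let $\mu_\tau$ be the associated centred Gaussian measure on $C(\overline D)$.

Let $n$ be a perfect square. We divide $D$ into $n$ equal square cells with midpoints $x_i$. The data $y=(y_i)$ are
$$
y_i=G(\theta)(x_i)+\eta_i,\qquad \theta\sim\mu_\tau,\quad \eta_i\sim\mathrm N(0,\varsigma^2),
$$
where $\theta,\eta_1,\dots,\eta_n$ are independent. The law $P_\tau$ of $y$ has a positive Lebesgue density.

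**Assumption 2.1.** The source $f\in C^\infty(\overline D)$ satisfies $\min f>0$. The noise level $\varsigma>0$ is fixed and known. The data are generated with $\tau_0=(t_0,\nu_0,\ell_0)$, where $\nu_0\ge1/2$.

This assumption is in force throughout, and all limits refer to $n\to\infty$.

### 2.2 Main results

Define
$$
\varepsilon=\varsigma/\sqrt n,\qquad \alpha=\nu_0+2,\qquad K=(e^{t_0}/\varepsilon)^{1/\alpha}.
$$
We introduce local coordinates $u\in\mathbb R^2$ by
$$
\tau(u,\ell)=\Big(t_0+\frac{u_1+u_2\log K}{K},\ \nu_0+\frac{u_2}{K},\ \ell\Big).
$$
Let $v=\nabla G(\theta)$ be the true pressure gradient. For $x\in D$ and $\omega\in\mathbb R^2\setminus\{0\}$ put
$$
a(x,\omega)=i\,(v(x)\cdot\omega)\,|\omega|^{-\alpha-1},\qquad \psi(\omega)=(1,-\log|\omega|)^{\mathsf T},
$$
and
$$
\mathcal I=\frac1{2\pi^2}\int_D\int_{\mathbb R^2}\psi\psi^{\mathsf T}\Big(\frac{|a|^2}{1+|a|^2}\Big)^2\mathrm d\omega\,\mathrm dx .
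$$
This random matrix is almost surely finite and positive definite.

The measures $\mu_{(t_0,\nu_0,\ell)}$, $\ell>0$, are mutually equivalent, see [25] or §2.3. Let $Z_\ell=\mathrm d\mu_{(t_0,\nu_0,\ell)}/\mathrm d\mu_{\tau_0}$.

**Theorem 2.2.** *Let Assumption 2.1 hold. There are statistics $\Delta_n=\Delta_n(y)\in\mathbb R^2$ such that $(\Delta_n,\theta)$ converges in law to $(\mathcal I^{1/2}N,\theta)$, where $N\sim\mathrm N(0,\mathrm{Id}_2)$ is independent of $\theta$. Moreover, for all $u\in\mathbb R^2$ and $\ell>0$,*
$$
\frac{\mathrm dP_{\tau(u,\ell)}}{\mathrm dP_{\tau_0}}(y)-Z_\ell(\theta)\exp\Big(u\cdot\Delta_n-\tfrac12u^{\mathsf T}\mathcal Iu\Big)\longrightarrow0\quad\text{in probability.} \tag{2.2}
$$

**Theorem 2.3.** *Let Assumption 2.1 hold. Let the prior of $\tau$ have a bounded density $\pi$ with compact support in $\mathbb R\times(0,\infty)^2$. Assume that $\pi$ is continuous at $(t_0,\nu_0,\ell)$ for almost every $\ell$, and that $\int\pi(t_0,\nu_0,\ell)\,\mathrm d\ell>0$. Then the posterior $\mu^y$ of $(u,\ell)$ satisfies*
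$$
\big\|\mu^y-\mathrm N(\mathcal I^{-1}\Delta_n,\mathcal I^{-1})\otimes\pi_\theta\big\|_{\mathrm{TV}}\longrightarrow0\quad\text{in probability,}
$$
*where $\pi_\theta(\mathrm d\ell)\propto Z_\ell(\theta)\,\pi(t_0,\nu_0,\ell)\,\mathrm d\ell$.*

Note that $\pi_\theta$ is the posterior of $\ell$ for an observer who knows $t_0$, $\nu_0$ and the whole field $\theta$ on $D$.

**Corollary 2.4.** *Let Assumption 2.1 hold, and let $\sigma$ and $\nu=\nu_0$ be known. Let the prior density of $\ell$ be bounded, compactly supported in $(0,\infty)$, and continuous and positive at $\ell_0$. Then the total variation distance between the posterior of $-\nu_0K\log(\ell/\ell_0)$ and $\mathrm N(\Delta_{n,1}/\mathcal I_{11},1/\mathcal I_{11})$ tends to zero in probability. Here*
$$
\mathcal I_{11}=\frac{\Gamma(2-1/\alpha)\,\Gamma(1/2+1/\alpha)}{2\pi^{3/2}}\int_D|\nabla p|^{2/\alpha}\,\mathrm dx .
$$

Since $\Delta_{n,1}/\sqrt{\mathcal I_{11}}$ is asymptotically standard Gaussian, equal-tailed credible intervals for $\ell$ have asymptotically their nominal coverage. The proof also shows that the data laws for $\ell_0e^{h/K}$, with $h$ fixed, are contiguous to those for $\ell_0$. Hence no estimator improves on the rate $K^{-1}\asymp n^{-1/(2\nu_0+4)}$ locally uniformly.

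### 2.3 Periodic representation

Fix a compact box $R\subset\mathbb R\times(0,\infty)^2$ whose interior contains all hyperparameters under consideration. Write $\langle k\rangle=(1+|k|^2)^{1/2}$. We use the periodic continuation of [1] in the following form.

**Lemma 2.5.** *There are a torus $\mathbb T=\mathbb R^2/(L\mathbb Z)^2\supset\overline D$ and even multipliers $m_\tau>0$, $\tau\in R$, with the following properties. If $\xi$ is white noise on $\mathbb T$, then $m_\tau(-i\nabla)\xi$ restricted to $\overline D$ has law $\mu_\tau$. Moreover,*
$$
\log m_\tau(k)=t-(\nu+1)\log\langle k\rangle+r_{\nu,\ell}(k),\qquad |r_{\nu,\ell}(k)|+|\nabla_{\nu,\ell}\,r_{\nu,\ell}(k)|\le C\langle k\rangle^{-2}.
$$

**Proof.** See Appendix A. ∎

From now on $\theta=m_\tau(-i\nabla)\xi$. Since $\sum_k\langle k\rangle^{-4}<\infty$, Kakutani's theorem applies to
$$
(m_{(t,\nu,\ell)}/m_{(t,\nu,\ell_0)})(-i\nabla)\xi .
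$$
Its law has a positive density $F_{\nu,\ell}$ with respect to the law of $\xi$. This density is continuous in $L^1$ as a function of $(\nu,\ell)$. Under $\tau_0$ we have $Z_\ell=\mathbb E[F_{\nu_0,\ell}\mid\theta|_D]$.

Let $W$ and $W'$ be further independent white noises on $\mathbb T$. Let $\Pi_n$ denote piecewise constant interpolation at the points $x_i$. We work with the observation
$$
Y=\Pi_nG(\theta)+\varepsilon W\quad\text{on }D.
$$
Its cell averages are the data $y$. The rest of $Y$ is independent noise whose law does not depend on $\tau$. Hence $Y$ and $y$ give the same likelihood ratios. Functions on $D$, including $Y$, $G(\theta)$ and $a$, are extended to $\mathbb T$ by zero.

We write $X\prec X'$, or $X=O_\prec(X')$, if
$$
\mathbb P(|X|>K^\delta X')=O(K^{-q})\quad\text{for all }\delta,q>0,
$$
uniformly in the hyperparameters considered. *Stable* convergence means convergence in law jointly with every $\sigma(\xi)$-measurable random variable.

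We use standard facts on Gaussian measures [2], in particular the following one. Let a multiplier be supported in $|k|\ge K'$ and bounded by $C\langle k\rangle^{-\nu-1}$. For $0<s<s'<\nu$ with $s<1$, the $C^s$ norm of the associated field has Gaussian tails at the scale $(1+K')^{s'-\nu}$.

### 2.4 Gaussian quadratic forms

A *profile* is a scalar or matrix-valued $\beta\in C_c^\infty(\mathbb R^2\setminus\{0\})$ with $\beta(-\omega)=\overline{\beta(\omega)}$. We denote by $\beta_K$ the Fourier multiplier $\beta(k/K)$ on $\mathbb T$.

Consider finite sums $b(x,\omega)=\sum_jg_j(x)\beta_j(\omega)$ with bounded real $g_j$ and profiles $\beta_j$. We put $\mathrm{Op}(b)=\sum_jg_j(\beta_j)_K$. We call $b$ *elementary* if the $g_j$ are trigonometric polynomials and the $\beta_j$ are $3\times3$ matrices. With $\Xi=(\xi,W,W')^{\mathsf T}$ and the Frobenius norm on matrices, define
$$
Q_K(b)=\frac{\langle\Xi,\mathrm{Op}(b)\Xi\rangle-\operatorname{tr}\mathrm{Op}(b)}{K},\qquad [b]^2=\frac1{2\pi^2}\Big\|\frac{b+b^*}2\Big\|^2_{L^2(\mathbb T\times\mathbb R^2)} .
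$$

**Lemma 2.6.**

*(a) The operator $\mathrm{Op}(b)$ has norm $O(1)$ and rank $O(K^2)$, and $K^{-1}\|\mathrm{Op}(b)\|_{\mathrm{HS}}\to(2\pi)^{-1}\|b\|_{L^2}$. The map $\mathrm{Op}$ respects adjoints and products up to errors $o(K)$ in the Hilbert–Schmidt norm.*

*(b) Let $b$ be elementary. Then $Q_K(b)\to\mathrm N(0,[b]^2)$ stably. For large $K$, the law of $(1+K^{-1}\mathrm{Op}(b))\Xi$ has a density $\Lambda_K(b)$ with respect to that of $\Xi$. These densities are uniformly integrable, and*
$$
\log\Lambda_K(b)=Q_K(b)-\tfrac12[b]^2+o_{\mathbb P}(1).
$$

**Proof.** See Appendix A. ∎

## 3 The forward map at low regularity

This section is deterministic. We write $v=\nabla G(\theta)$ and $J=e^\theta v$. The symbol $\mathcal M$ denotes a bound $C\exp(C\|\theta\|_{C^s})$, maximised over the coefficients involved. The notation $X\lesssim X'$ means $X\le\mathcal MX'$. For our Gaussian fields and $s<\min(\nu,1)$, all moments of $\mathcal M$ are finite, so $\mathcal M\prec1$.

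### 3.1 Regularity and stability

Extend $\theta$ evenly, and $p$ and $f$ oddly, across the sides of $D$. Then (2.1) holds on the *reflected torus* $\mathbb R^2/(2\mathbb Z)^2$.

We apply the Schauder estimate [8, Theorem 8.32] on discs so small that $\theta-\theta(x_0)$ has rescaled $C^s$ norm at most one. The same estimate applies to the equations obtained by differentiating (2.1) in $\theta$. It follows that, for $0<s<1$, the map $G:C^s(\overline D)\to C^{1+s}(\overline D)$ is smooth, and that $G$ and each of its derivatives are bounded by some $\mathcal M$.

The first derivative satisfies
$$
\int_De^\theta\,\nabla(G'(\theta)h)\cdot\nabla w=-\int_Dh\,J\cdot\nabla w,\qquad w\in H_0^1(D). \tag{3.1}
$$
The energy estimate gives
$$
\|G'(\theta)h\|_{H^1}\lesssim\|h\|_{L^2},\qquad \|(G'(\theta)-G'(\theta'))h\|_{H^1}\lesssim\|\theta-\theta'\|_{C^s}\|h\|_{L^2}. \tag{3.2}
$$

The next lemma combines the test function of [3] with the commutator estimate of [5].

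**Lemma 3.1.** *For $\theta,\theta'\in C^{2/5}(\overline D)$ we have $\|\theta-\theta'\|_\infty\lesssim\|G(\theta)-G(\theta')\|_{H^1}^{1/48}$.*

**Proof.** See Appendix A. ∎

### 3.2 Oscillatory perturbations

For a function $z$ on $\overline D$, let $z^K$ be its mollification at radius $1/K$, multiplied by a cut-off. The cut-off vanishes within distance $1/K$ of $\partial D$, equals one beyond distance $2/K$, and has gradient $O(K)$. The following is a corrector estimate of the kind used in homogenisation [12].

**Lemma 3.2.** *Let $0<s<1/2$ and $\theta\in C^s(\overline D)$. Let $V\in C^1(\overline D)$ be a gradient field with $\|V\|_\infty+K^{-1}\|\nabla V\|_\infty\le1$. Then*
$$
\|G'(\theta)(-\nabla\cdot V)-v^K\cdot V\|_{H^1}\lesssim K^{1-s}.
$$

**Proof.** For $z\in\{v,J\}$ we have
$$
\|z-z^K\|_{L^2}+K^{-1}\|\nabla z^K\|_{L^2}\lesssim K^{-s}.
$$
By (3.1), the difference $d\in H_0^1(D)$ in the claim satisfies
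$$
\int e^\theta\nabla d\cdot\nabla w=\int E\cdot\nabla w,\qquad E=J\,\nabla\cdot V-e^\theta\nabla(v^K\cdot V).
$$
The matrix $\nabla V$ is symmetric. Hence, up to errors $\lesssim K^{1-s}$ in $L^2$, the field $E$ equals $J^K\nabla\cdot V-(J^K\cdot\nabla)V$. Up to errors of the same size, this equals $\sum_j\partial_j(J^KV_j-VJ_j^K)$. The last field is divergence free, so the energy estimate proves the claim. ∎

The error in Lemma 3.2 is large, but it is controlled in $H^1$. Such an error can be reproduced approximately by a further change of the coefficient.

**Lemma 3.3.** *Let $0<s<s'<1/2$, $\theta\in C^{s'}(\overline D)$, $r\in H_0^1(D)$ and $\rho\ge1$. There is $h\in H^{1+s}(\mathbb T)$, depending measurably on $(\theta,r)$, such that*
$$
\rho\,\|r-G'(\theta)h\|_{L^2}+\rho^{-1}\|h\|_{L^2}+\rho^{-2-s}\|h\|_{H^{1+s}}\lesssim\|r\|_{H^1}.
$$
*Here $\mathcal M$ depends on $\|\theta\|_{C^{s'}}$.*

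**Proof.** Unmarked norms are $L^2$ norms. For $g\in L^2(D)$ let $w\in H_0^1(D)$ solve $-\nabla\cdot(e^\theta\nabla w)=g$. On the reflected torus, the energy estimate for translates gives
$$
\|\nabla w(\cdot+z)-\nabla w\|\lesssim\min\{\|\nabla w\|,\ |z|\,\|g\|+|z|^{s'}\|\nabla w\|\}.
$$
Extension by zero is bounded on $H^s$, since $s<1/2$. Therefore
$$
\|w\|_{H^{1+s}(\mathbb T)}\lesssim\|\nabla w\|^{1-s}\|g\|^s. \tag{3.3}
$$

Put $|h|_\rho^2=\|h\|^2+\rho^{-2-2s}\|h\|_{H^{1+s}}^2$. Let $N_g$ be the norm, dual to $|\cdot|_\rho$, of the functional
$$
h\mapsto\langle G'(\theta)h,g\rangle=-\int_Dh\,J\cdot\nabla w .
$$
We claim that
$$
\|\nabla w\|\lesssim\rho^{-1}\|g\|+\rho N_g. \tag{3.4}
$$
We may assume $\|g\|\le\rho\|\nabla w\|$. Then $\|\nabla w\|^2\lesssim\|g\|\|w\|$ gives $\|\nabla w\|\lesssim\rho\|w\|$, and (3.3) gives $|w|_\rho\lesssim\|w\|$. Testing (2.1) with $w^2$, we obtain
$$
(\min f)\|w\|^2\le\int_Dfw^2=2\int_Dw\,J\cdot\nabla w\le2N_g|w|_\rho .
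$$
Thus $\|w\|\lesssim N_g$, which proves (3.4).

It follows that
$$
|\langle r,g\rangle|=\Big|\int e^\theta\nabla r\cdot\nabla w\Big|\lesssim\|r\|_{H^1}(\rho^{-1}\|g\|+\rho N_g).
$$
By the Hahn–Banach theorem, $r=e+G'(\theta)h$ with $\rho\|e\|+\rho^{-1}|h|_\rho\lesssim\|r\|_{H^1}$. The minimiser of $\rho^2\|r-G'(\theta)h\|^2+\rho^{-2}|h|_\rho^2$ is a measurable choice of $h$. ∎

### 3.3 Slowly varying coefficients

Let $\kappa,s\in(0,1)$ and $K_\flat=K^{1-\kappa}$. Let $\vartheta$ be a trigonometric polynomial on $\mathbb T$ with frequencies $|k|\le K_\flat$, and let $v=\nabla G(\vartheta)$. We call the functions
$$
K^{-|\gamma|}\partial^\gamma\vartheta,\quad K^{-|\gamma|}\partial^\gamma v_i\quad(|\gamma|\ge1),\qquad K^{-1-|\gamma|}\partial^\gamma(e^{-\vartheta}f)\quad(|\gamma|\ge0)
$$
*small factors*. The exponent of $K^{-1}$ in a small factor is its *weight*.

**Lemma 3.4.** *The following holds uniformly on compact subsets of $D$.*

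*(a) For $|\gamma|\ge1$ we have $|\partial^\gamma\vartheta|+|\partial^\gamma v|\lesssim K_\flat^{|\gamma|-s}$. In particular, every small factor is $\lesssim K_\flat^{1-s}/K$.*

*(b) For every even scalar profile $\beta$ and every $q>0$ there is a finite expansion*
$$
K\beta_KG'(\vartheta)h=v\cdot\big(i\beta\omega/|\omega|^2\big)_Kh+\sum_jg_j(\beta_j)_Kh+O(\mathcal MK^{-q}\|h\|_{C^s}).
$$
*Each $g_j$ is a product of at least one small factor and at most one component of $v$. The profile $\beta_j$ does not depend on $K$ or $\vartheta$. It is odd if the total weight of $g_j$ is even, and it is even otherwise.*

**Proof.** See Appendix A. ∎

## 4 Coupling of neighbouring models

Fix $u\in\mathbb R^2$. Let $Y_u$ be the observation built from $(\xi,W)$ with the hyperparameter $\tau(u,\ell_0)$. The fields $v$ and $a$ refer to $\tau_0$. Define the row vector $\mathbf a=(a,1,0)$ and the random symbol
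$$
b_u=(u\cdot\psi)\frac{|a|^2}{(1+|a|^2)^2}\,\mathbf a^*\mathbf a .
$$
Note that $[b_u]^2=u^{\mathsf T}\mathcal Iu$.

**Proposition 4.1.** *For every $\delta_0>0$ there are a finite partition $(E_j)$ in $\sigma(\xi)$ and elementary symbols $b_j$ with the following properties. Put $b=\sum_j1_{E_j}b_j$ and $\Lambda_K=\sum_j1_{E_j}\Lambda_K(b_j)$. Then $\mathbb P([b-b_u]>\delta_0)\le\delta_0$. Moreover, for every $\sigma(\xi)$-measurable $F$ with $|F|\le1$,*
$$
\limsup_{n\to\infty}\sup_{|\phi|\le1}\big|\mathbb E[F\phi(Y_u)]-\mathbb E[F\Lambda_K\phi(Y_0)]\big|\le\delta_0 .
$$

**Proof.** Let $\delta\in(0,1)$. In Steps 1–4, $F$ is first a bounded continuous function of finitely many Fourier coefficients of $\xi$. The resulting bounds extend to all bounded $F$ by approximation in $L^1$ and the uniform integrability in Lemma 2.6.

*Step 1: low frequencies.* Write $m_u=m_{\tau(u,\ell_0)}$. By Lemma 2.5,
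$$
K\log(m_u/m_0)(k)=u_1-u_2\log(\langle k\rangle/K)+O(\langle k\rangle^{-2}). \tag{4.1}
$$
Let $m'=m_0$ for $|k|\le\delta K$ and $m'=m_u$ otherwise. Let $Y'$ be the observation for $\theta'=m'(-i\nabla)\xi$. By (4.1),
$$
\sum_{|k|\le\delta K}\log^2(m_u/m_0)\le C\delta+o(1).
$$
Hence the laws of $\xi$ and $(m_u/m')(-i\nabla)\xi$ are within $C\delta^{1/2}+o(1)$ in total variation. The values of $F$ at these two noises differ by $o_{\mathbb P}(1)$. Replacing $Y_u$ by $Y'$ therefore costs at most $C\delta^{1/2}+o(1)$.

*Step 2: mixing field and noise.* Let $\mathbf n=(0,\delta,-\sqrt{1-\delta^2})^{\mathsf T}$. Fix a deterministic elementary symbol $b$, supported in $|\omega|>\delta$, with $b\mathbf n=0$. Put $B=\mathrm{Op}(b)$ and
$$
(\tilde\xi,\tilde W,\tilde W')^{\mathsf T}=(1+B/K)\Xi,\qquad\tilde\theta=m_0(-i\nabla)\tilde\xi,\qquad\tilde Y=\Pi_nG(\tilde\theta)+\varepsilon\tilde W.
$$
For large $K$ we have $F(\tilde\xi)=F(\xi)$, and so
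$$
\mathbb E[F\phi(\tilde Y)]=\mathbb E[F\Lambda_K(b)\phi(Y_0)].
$$

Write $\theta'-\tilde\theta=-\varepsilon\nabla\cdot V$ with the gradient field
$$
V=(K\varepsilon)^{-1}\nabla(-\Delta)^{-1}m_0(-i\nabla)\big[K(m'/m_0-1)(-i\nabla)\xi-(B\Xi)_1\big]. \tag{4.2}
$$
At $k=K\omega$, the multiplier of $\varepsilon^{-1}\nabla(-\Delta)^{-1}m_0(-i\nabla)$ is $i\omega|\omega|^{-\alpha-1}(1+o(1))$, uniformly for $|\omega|\ge\delta/2$. By (4.1), the multiplier $K(m'/m_0-1)$ is bounded by $C_\delta\langle\omega\rangle^{1/4}$ and converges to
$$
\psi_\delta=(u\cdot\psi)1_{\{|\omega|>\delta\}}.
$$
Consequently, for every $s<1/2$,
$$
\|V\|_\infty+K^{-1}\|\nabla V\|_\infty\prec1,\qquad\|\tilde\theta\|_{C^s}+K\|\theta'-\tilde\theta\|_{C^s}\prec1 .
$$

*Step 3: removing the corrector error.* Let $\tilde v=\nabla G(\tilde\theta)$. With $(W,W')$ held fixed, define
$$
\begin{aligned}
\Phi(\xi;h)&=\tilde v^K\cdot V-\varepsilon^{-1}\big[G(\theta'+\varepsilon h)-G(\tilde\theta)\big]\\
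&=\tilde v^K\cdot V-\int_0^1G'\big(\tilde\theta+z\varepsilon(h-\nabla\cdot V)\big)(h-\nabla\cdot V)\,\mathrm dz .
\end{aligned}
$$
We seek $h$ that makes $\Phi(\xi;h)$ small in $L^2$ and hardly changes the law of $\theta'$. Such an $h$ must depend on $\xi$. We therefore split $\xi=\xi_0+\xi_1+\xi_2$ into independent multiples of white noise, where $\xi_1$ has amplitude $K^{-0.7}$ and $\xi_2$ has amplitude $K^{-1.2}$.

Lemma 3.2 and (3.2) give $\|\Phi(\xi_0;0)\|_{H^1}\prec K^{1/2}$. The fields $\tilde\theta$, $\theta'$ and $V$ are linear in $\Xi$. Hence (3.2) also gives, whenever $\|\varepsilon h\|_{C^{1/2}}\le1$,
$$
\begin{aligned}
\|\Phi(\xi_0+\xi_1;h)-\Phi(\xi_0;h)\|_{H^1}&\prec K^{-0.7}(K+\|h\|_{L^2}),\\
\|\Phi(\xi;h)-\Phi(\xi_0+\xi_1;h)\|_{H^1}&\prec K^{-1.2}(K+\|h\|_{L^2}).
\end{aligned} \tag{4.3}
$$

We apply Lemma 3.3 twice. In round $j$ it decomposes a residual as $r_j=G'h+e_j$. We let $h_j$ be the part of $h$ with frequencies $|k|\le K$. Then
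$$
\|h-h_j\|_{L^2}\le K^{-1-s}\|h\|_{H^{1+s}},\qquad\|\varepsilon h_j\|_{H^{\nu_0+1}}\le CK^{-2-s}\|h\|_{H^{1+s}} .
$$
Note that $H^{\nu_0+1}\subset C^{1/2}$. The table lists the exponents of $K$ in the choice of $\rho$ and in the resulting $\prec$ bounds. The bounds hold up to a loss that is arbitrarily small when $s$ is close to $1/2$.

| $j$ | $r_j$ in $H^1$ | $\rho$ | $e_j$ in $L^2$ | $h$ in $L^2$ | $h$ in $H^{1+s}$ | $h-h_j$ in $L^2$ | $\varepsilon h_j$ in $H^{\nu_0+1}$ |
|---|---|---|---|---|---|---|---|
| 1 | 0.5 | 0.51 | −0.01 | 1.01 | 1.775 | 0.275 | −0.725 |
| 2 | 0.31 | 0.32 | −0.01 | 0.63 | 1.11 | −0.39 | −1.39 |

In round 1 we take $r_1=\Phi(\xi_0;0)$ and linearise at $\theta'(\xi_0)$. In round 2 we take $r_2=\Phi(\xi_0+\xi_1;h_1)-e_1$ and linearise at $\theta'(\xi_0+\xi_1)+\varepsilon h_1$.

The residual $r_2$ consists of the truncation error, the linearisation error bounded by (3.2), and the first difference in (4.3). Their exponents are $0.275$, $-0.725+1.01$ and $-0.7+1.01$. This justifies the entry $0.31$.

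Likewise, $\Phi(\xi;h_1+h_2)-e_1-e_2$ consists of three terms with exponents $-0.39$, $-1.39+0.63$ and $-1.2+1.01$. Thus
$$
\|\Phi(\xi;h_1+h_2)\|_{L^2}\to0\quad\text{in probability.} \tag{4.4}
$$

Adding $\varepsilon h_j$ to $\theta'$ amounts to shifting $\xi_j$ by $\varepsilon\,m'(-i\nabla)^{-1}h_j$. This shift depends only on $\xi_0,\dots,\xi_{j-1}$, $W$ and $W'$. By the last column of the table, its $L^2$ norm is of smaller order than the amplitude of $\xi_j$.

We apply the Cameron–Martin formula conditionally, first to $\xi_2$ and then to $\xi_1$. It shows that the two shifts change the law of $\Xi$ by $o(1)$ in total variation. They also change $F$ by $o_{\mathbb P}(1)$. Hence we may replace $Y'$ by
$$
Y''=\Pi_nG\big(\theta'+\varepsilon(h_1+h_2)\big)+\varepsilon W .
$$

*Step 4: comparison of the observations.* The coefficients in $Y''$ and $\tilde Y$ differ by $O_\prec(K^{-c})$ in $C^s$, and the cells have side $O(\varepsilon)$. Omitting $\Pi_n$ therefore changes $Y''-\tilde Y$ by $o_{\mathbb P}(\varepsilon)$. By (4.4),
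$$
\varepsilon^{-1}(Y''-\tilde Y)=v\cdot V-K^{-1}(B\Xi)_2+o_{\mathbb P}(1)\quad\text{in }L^2(D).
$$
The norm of the right-hand side converges in probability to
$$
\operatorname{res}(b)=(2\pi)^{-1}\big\|(a\psi_\delta,0,0)-\mathbf ab\big\|_{L^2(D\times\mathbb R^2)} .
$$
Indeed, suppose first that $v$ is deterministic. The second moment converges by (4.2) and a Riemann sum. The norm concentrates, since it is $O(1/K)$-Lipschitz in $\Xi$. For random $v$, approximate it in the supremum norm by random fields with finitely many values, and use $\|V\|_{L^2}=O_{\mathbb P}(1)$.

Since $b\mathbf n=0$, the white noise $\mathbf n\cdot\Xi$ enters $Y''$ and $\tilde Y$ only through the common term $\varepsilon\delta\,\mathbf n\cdot\Xi$. Conditionally on the remaining independent noises, the two observations are translates of the same white noise. Hence
$$
\limsup_{n\to\infty}\sup_{|\phi|\le1}\big|\mathbb E[F\phi(Y')]-\mathbb E[F\Lambda_K(b)\phi(Y_0)]\big|\le\mathbb E\big[|F|\min\{2,\operatorname{res}(b)/\delta\}\big]. \tag{4.5}
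$$

*Step 5: choice of the symbol.* Consider the square-integrable random symbol
$$
b^\circ=\psi_\delta\left[\frac{|a|^2\,\mathbf a^*\mathbf a}{(1+|a|^2)^2}+\frac1{1+|a|^2}\begin{pmatrix}0&-\bar a&0\\a&0&0\\0&0&0\end{pmatrix}\right](1-\mathbf n\mathbf n^{\mathsf T}).
$$
Direct multiplication gives $b^\circ\mathbf n=0$ and $\mathbf ab^\circ=(a\psi_\delta,0,0)$. The second matrix in the bracket is skew-Hermitian. Thus $[b^\circ-b_u]\to0$ almost surely as $\delta\to0$.

Fix $\delta$ small. Countably many symbols as in Step 2 suffice to approximate every realisation of $b^\circ$ in $L^2$. Also, $a$ is bounded on $|\omega|>\delta$. Hence there is a finitely valued $b=\sum_j1_{E_j}b_j$ for which $[b-b^\circ]$ and $\operatorname{res}(b)/\delta$ are as small in probability as we wish. Apply (4.5) to $F1_{E_j}$ and $b_j$, sum over $j$, and add the error of Step 1. ∎

## 5 Quadratic statistics of the pressure

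The density $\Lambda_K$ depends on the unobserved noises. We now recover it from the data.

Fix $\chi\in C_c^\infty(D)$, a real even profile $\beta$, and a real even $\varphi\in C_c^\infty(\mathbb R^2)$ that equals one near zero. Define
$$
T=(K\varepsilon)^{-2}\int\chi\,(\beta_KY)^2-\mathbb E\int\chi\,(K^{-1}\beta_KW)^2,\qquad\hat v=\nabla\varphi_KY .
$$
For $\tau=\tau(u,\ell)$ and $z\in\mathbb R^2$ let
$$
\lambda=\frac{e^tK^{-\nu-2}}\varepsilon=e^{u_1/K},\qquad A_\tau(z)=\frac{\lambda^2}{(2\pi)^2}\int\beta(\omega)^2(z\cdot\omega)^2|\omega|^{-2\nu-6}\,\mathrm d\omega .
$$
For small $\kappa>0$ we split $\theta=\theta_\flat+\theta_\sharp$, where $\theta_\flat$ contains the frequencies $|k|\le K_\flat=K^{1-\kappa}$. We write $v_\flat=\nabla G(\theta_\flat)$.

**Proposition 5.1.**

*(a) There is $c_0\in(0,1)$, depending only on $R$, such that, uniformly for data generated with $\tau\in R$,*
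$$
T-\int\chi A_\tau(\hat v)=O_\prec\big((1+\lambda^2)K^{-c_0}\big).
$$
*For every sufficiently small $\kappa$, the fields $\hat v$, $v_\flat$ and $\nabla G(\theta)$ agree on $\operatorname{supp}\chi$ up to $O_\prec(K^{-c})$, for some $c>0$.*

*(b) Let $\kappa$ be sufficiently small, depending only on $R$. There are statistics $S_K(\chi,\beta)$ and $c>0$ such that, uniformly for data generated with $\tau(u,\ell)\in R$ and $|u|\le K^{1-c_0/3}$,*
$$
S_K(\chi,\beta)=K\int\chi\,(A_\tau-A_{\tau_0})(v_\flat)+X_K+O_\prec(K^{-c}).
$$
*All moments of $X_K$ are uniformly bounded.*

*(c) Under $\tau_0$, for every finite linear combination and every elementary $b$,*
$$
\sum_jd_jS_K(\chi_j,\beta_j)-Q_K(b)\longrightarrow\mathrm N\Big(0,\Big[\sum_jd_j\chi_j\beta_j^2\,\mathbf a^*\mathbf a-b\Big]^2\Big)\quad\text{stably.}
$$

**Proof.** Constants $C$ in exponents depend only on $R$. The norm $\|\theta_\sharp\|_{C^\kappa}$ has Gaussian tails at the scale $K^{-\nu+C\kappa}$. Let $0<s<\min(\nu,1)$.

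*Step 1: reduction.* The function $\Pi_np-p$ is the sum of a term $O(\mathcal M\varepsilon^{1+s})$ and a term $O(\mathcal M\varepsilon)$ with mean zero on each cell. Hence $\beta_K$ and $K^{-1}\nabla\varphi_K$ map it to $O(\mathcal M(\varepsilon^{1+s}+K\varepsilon^2))$.

On $\operatorname{supp}\chi$, the following replacements cause errors smaller than any power of $K$. We may extend the noise from $D$ to $\mathbb T$. By Lemma 3.4(a), we may also replace $\beta_KG(\theta_\flat)$ by $0$ and $\nabla\varphi_KG(\theta_\flat)$ by $v_\flat$.

Up to errors $O_\prec(K^{-1-c})$ we may therefore take $\hat v=\nabla\varphi_K(G(\theta)+\varepsilon W)$ and $(K\varepsilon)^{-1}\beta_KY=z_1+z_2$, where
$$
\begin{aligned}
z_1&=(K\varepsilon)^{-1}\beta_KG'(\theta_\flat)\theta_\sharp+K^{-1}\beta_KW,\\
z_2&=(K\varepsilon)^{-1}\beta_K\big[G(\theta)-G(\theta_\flat)-G'(\theta_\flat)\theta_\sharp\big].
\end{aligned}
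$$
The operator $\beta_K$ gains a factor $1/K$ on Lipschitz functions and on $H^1$. Thus, on $\operatorname{supp}\chi$,
$$
z_1\prec(1+\lambda)K^{C\kappa},\qquad z_2\prec\lambda K^{-\nu+C\kappa},\qquad\hat v-v_\flat\prec K^{-\nu+C\kappa}+K^{-\nu_0}. \tag{5.1}
$$

*Step 2: the conditionally Gaussian part.* Condition on $\theta_\flat$ and expand $z_1$ by Lemma 3.4(b), discarding the remainder. On the support of any profile,
$$
(K^2\varepsilon)^{-1}m_\tau(K\omega)=K^{-1}\lambda|\omega|^{-\nu-1}(1+O(K^{-2})).
$$
The leading term of the expansion therefore has conditional variance $A_\tau(v_\flat(x))+O(\mathcal M\lambda^2K^{-2})$. Here the Riemann sum of the smooth integrand is evaluated by Poisson summation.

Consider the other contributions to the conditional mean of $\int\chi z_1^2$, apart from the noise.

- Terms with at least two small factors are $O(\mathcal M\lambda^2K_\flat^{2-2s}/K^2)$.
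- Terms with a single small factor of odd weight vanish, since $m_\tau$ is even and the two profiles have opposite parity.
- In a term with a single small factor of even weight, we integrate by parts once. This leaves a small factor multiplied by $K^{-1}$ times a derivative of $\chi v_{\flat,i}$ or of $\chi v_{\flat,i}v_{\flat,j}$. The first bound applies again.

We obtain
$$
\int\chi z_1^2-\mathbb E\int\chi(K^{-1}\beta_KW)^2=\int\chi A_\tau(v_\flat)+\frac{X_K}K+O_\prec\Big((1+\lambda^2)\frac{K_\flat^{2-2s}}{K^2}\Big). \tag{5.2}
$$
Here $X_K=K^{-1}(\langle\Xi,B_K\Xi\rangle-\operatorname{tr}B_K)$. The operator $B_K$ depends only on $\theta_\flat$ and acts on frequencies of order $K$. It has rank $O(K^2)$ and norm at most $\mathcal M(1+\lambda^2)$. Hence all moments of $X_K/(1+\lambda^2)$ are bounded. Part (a) follows from (5.1) and (5.2), with one fixed small $\kappa$.

*Step 3: concentration of the nonlinear part.* From now on $|u|\le K^{1-c_0/3}$. Then $\lambda\asymp1$ and $K^\nu\asymp K^{\nu_0}\ge K^{1/2}$. Given $\kappa$, choose $s<1/2$ with $(1-\kappa)(1-s)<1/2$. By (5.2),
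$$
T-\int\chi A_{\tau_0}(\hat v)=\int\chi(A_\tau-A_{\tau_0})(v_\flat)+\frac{X_K}K+N_K+O_\prec(K^{-1-c}), \tag{5.3}
$$
where
$$
N_K=\int\chi\,(2z_1z_2+z_2^2)-\int\chi\,\big[A_{\tau_0}(\hat v)-A_{\tau_0}(v_\flat)\big].
$$

We differentiate with respect to $W$ and the modes $|k|>K_\flat$ of $\xi$. By (3.2), the derivative of $z_1$ has operator norm $O(K^{-1+C\kappa})$ on $L^2$. The derivatives of $z_2$ and $\hat v$ have norm $O(K^{-3/2+C\kappa})$. These bounds hold in every moment.

Consequently, the gradient of $N_K$ is $O(K^{-3/2+C\kappa})$ in every moment. The Gaussian Poincaré inequality in $L^q$ yields
$$
N_K-\mathbb E[N_K\mid\theta_\flat]=O_\prec(K^{-3/2+C\kappa}). \tag{5.4}
$$

*Step 4: the mean of the nonlinear part.* Consider the functions
$$
h\mapsto(K\varepsilon)^{-2}\int\chi\big(\beta_K[G(\vartheta+h)-G(\vartheta)]\big)^2,\qquad h\mapsto\int\chi A_{\tau_0}\big(\nabla\varphi_KG(\vartheta+h)\big).
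$$
Their derivatives in $(\vartheta,h)\in C^\kappa\times C^\kappa$ are bounded by $\mathcal MK^{2\nu_0}$ and $\mathcal M$, respectively. Let $\mathcal T(\vartheta,h)$ be the Taylor remainder of the first function at $h=0$ after order three. Let $\mathcal U(\vartheta,h)$ be the remainder of the second after order one.

Terms that are odd in $\theta_\sharp$ or in $W$ have conditional mean zero. Hence, up to an error smaller than any power of $K$, we have $\mathbb E[N_K\mid\theta_\flat]=\Psi_\tau(\theta_\flat)$, where
$$
\Psi_\tau(\vartheta)=\mathbb E\big[\mathcal T(\vartheta,\theta_\sharp)-\mathcal U(\vartheta,\theta_\sharp)\big]-\mathbb E\int\chi A_{\tau_0}(\varepsilon\nabla\varphi_KW).
$$
The remainders $\mathcal T$ and $\mathcal U$ vanish to orders four and two in $h$. By Lemma 2.5, the fields $\theta_\sharp$ for $\tau$ and $\tau_0$ differ in $C^\kappa$ by $O(K^{-\nu_0-c_0/3+C\kappa})$ in every moment. Taylor's formula and $2\nu_0\ge1$ give
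$$
|\Psi_\tau(\vartheta)-\Psi_{\tau_0}(\vartheta')|\le\mathcal MK^{-1+C\kappa}\big(\|\vartheta-\vartheta'\|_{C^\kappa(\overline D)}+K^{-c_0/3}\big). \tag{5.5}
$$

*Step 5: estimation of the mean.* Let $\hat\theta$ be a measurable minimiser of $\|Y-G(\vartheta)\|_{H^{-2}(\mathbb T)}$ over the ball
$$
\|\vartheta\|_{C^{2/5}(\overline D)}\le(\log K)^{2/3}.
$$
This ball is compact in $C(\overline D)$, and $\mathcal M=K^{o(1)}$ on it. It contains $\theta$ except with probability smaller than any power of $K$. Hence $\|G(\hat\theta)-G(\theta)\|_{H^{-2}}\prec\varepsilon$.

Both pressures are $O_\prec(1)$ in $H^{4/3}(\mathbb T)$. Interpolation, Lemma 3.1 and a second interpolation give
$$
\|\hat\theta-\theta\|_{C^{1/5}(\overline D)}\prec K^{-c_1}, \tag{5.6}
$$
where $c_1>0$ does not depend on $\kappa$. We define
$$
S_K(\chi,\beta)=K\Big(T-\int\chi A_{\tau_0}(\hat v)-\Psi_{\tau_0}(\hat\theta)\Big).
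$$
For $\kappa$ small compared with $c_0$ and $c_1$, the bounds (5.3)–(5.6) prove (b).

*Step 6: the limit law.* Under $\tau_0$ we have $S_K=X_K+o_{\mathbb P}(1)$, and $v_\flat\to v$ uniformly in probability. By Lemmas 3.4 and 2.6(a),
$$
\|B_K-\mathrm{Op}(\chi\beta^2\mathbf a^*\mathbf a)\|_{\mathrm{HS}}=o_{\mathbb P}(K).
$$
Given $\theta_\flat$, the expression in (c) is thus, up to $o_{\mathbb P}(1)$, a centred Gaussian quadratic form. Its largest eigenvalue in modulus is $O_{\mathbb P}(1/K)$, and its variance converges in probability to the stated one. Lyapunov's theorem applies conditionally. The convergence is stable, because the $\sigma$-algebras generated by $\theta_\flat$ increase to $\sigma(\xi)$. ∎

## 6 The hierarchical posterior

### 6.1 Expansion of the marginal likelihood

**Proof of Theorem 2.2.** By (5.6), every measurable real function of $\theta|_D$ is a limit in probability of statistics. In particular, there are statistics $\hat{\mathcal I}\to\mathcal I$. Since $Y$ depends on $\xi$ only through $\theta|_D$, we also have
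$$
\mathbb E[F\mid Y]\to\mathbb E[F\mid\theta|_D]\quad\text{in }L^1,\qquad F\in L^1(\sigma(\xi)). \tag{6.1}
$$

*Construction of $\Delta_n$.* Consider real functions $c(x,\omega)$ on $D\times\mathbb R^2$ that are even in $\omega$, with the norm $[c\,\mathbf a^*\mathbf a]$. A fixed countable family of products $\chi\beta^2$ spans a dense subspace, for every realisation of $a$.

Hence $\psi|a|^2(1+|a|^2)^{-2}$ is the limit in probability, in this norm, of finite sums $\sum_jd_j^{(m)}\chi_j\beta_j^2$. The coefficients $d_j^{(m)}\in\mathbb R^2$ can be taken to be finitely valued functions of $\theta|_D$. Estimate them consistently by $\hat d_j^{(m)}$, and put
$$
\Delta_n^{(m)}=\sum_j\hat d_j^{(m)}S_K(\chi_j,\beta_j).
$$
By Proposition 5.1(c), the limit law of $\Delta_n^{(m)}-\Delta_n^{(m')}$ concentrates at zero as $m,m'\to\infty$. Let $\Delta_n=\Delta_n^{(m_n)}$ with $m_n\to\infty$ sufficiently slowly. Then, for all $u$ and all elementary $b$,
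$$
u\cdot\Delta_n-Q_K(b)\to\mathrm N(0,[b_u-b]^2)\quad\text{stably.} \tag{6.2}
$$
The choice $b=0$ gives the limit law of $\Delta_n$.

*The likelihood ratio.* Let $\hat\Lambda=\exp(u\cdot\Delta_n-\frac12u^{\mathsf T}\hat{\mathcal I}u)$. This is a statistic, and its limit law has mean one. Let $\Lambda_K$ be as in Proposition 4.1. By Lemma 2.6(b) we have $\mathbb E\Lambda_K\to1$. Hence, for $M>0$,
$$
\mathbb E|\Lambda_K-\hat\Lambda\wedge M|\le2\,\mathbb E|\Lambda_K\wedge M-\hat\Lambda\wedge M|+1-\mathbb E[\hat\Lambda\wedge M]+o(1).
$$
By Lemma 2.6(b) and (6.2), the upper limit of the first term on the right tends to zero as $\delta_0\to0$. For bounded $F$, Proposition 4.1 now gives
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{|\phi|\le1}\big|\mathbb E[F\phi(Y_u)]-\mathbb E[F(\hat\Lambda\wedge M)\phi(Y_0)]\big|=0 .
$$
Let $L^F$ be the density of the measure $\mathbb E[F;\,Y_u\in\cdot\,]$ with respect to the law of $Y_0$. With (6.1) we obtain
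$$
L^F-\hat\Lambda\,\mathbb E[F\mid\theta|_D]\to0\quad\text{in probability.} \tag{6.3}
$$
The map $F\mapsto L^F$ is a contraction in $L^1$, and $\hat\Lambda$ is tight. Thus (6.3) extends to all $F\in L^1$, and to sequences $F_n$ that converge in $L^1$.

Take $F_n=F_{\nu_0+u_2/K,\ell}$. Then $L^{F_n}$ is the likelihood ratio of $\tau(u,\ell)$ to $\tau_0$, which we denote by $L(u,\ell)$. This proves (2.2).

Finally, the $i$th component of $\Delta_n$ differs by $o_{\mathbb P}(1)$ from $\frac12\log\big(L(\mathbf e_i,\ell_0)/L(-\mathbf e_i,\ell_0)\big)$, where $\mathbf e_i$ is the $i$th unit vector. So $\Delta_n$ can be taken to be a function of $y$ alone. ∎

### 6.2 Exclusion of distant hyperparameters

**Lemma 6.1.** *For every $\delta>0$ there are events $\mathcal A_n\in\sigma(Y)$ and $C>0$ such that the following holds for large $n$. Under $\tau_0$, the event $\mathcal A_n$ has probability at least $1-\delta$. Under any $\tau(u,\ell)\in R$ with $|u|\ge C$, it has probability at most $C|u|^{-3}$.*

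**Proof.** Take a non-zero $\chi\ge0$, a non-zero real radial profile $\beta$, and the second profile $\beta(\cdot/2)$. The two forms $A_\tau(z)$ are
$$
\lambda^2C_\beta(\nu)|z|^2\qquad\text{and}\qquad2^{-2\nu-2}\lambda^2C_\beta(\nu)|z|^2,
$$
with $C_\beta$ smooth and positive. The logarithms of the two coefficients form a bi-Lipschitz function of $(\log\lambda,\nu-\nu_0)=u/K$. Therefore at least one of the two profiles satisfies
$$
|(A_\tau-A_{\tau_0})(z)|\ge c\,(1+\lambda^2)\min\{1,|u|/K\}\,|z|^2 . \tag{6.4}
$$

Let $\mathcal A_n$ be the event that $\int\chi|\hat v|^2\ge1/M$ and that, for both profiles,
$$
\Big|T-\int\chi A_{\tau_0}(\hat v)\Big|\le K^{-c_0/2},\qquad|S_K|\le M .
$$
Since $f>0$, we have $\int\chi|v|^2>0$ almost surely. Proposition 5.1 gives the claim under $\tau_0$ if $M$ is large.

If $|u|>K^{1-c_0/3}$, then Proposition 5.1(a) and (6.4) show that $\mathcal A_n$ has probability $O(K^{-q})$ for every $q$. If $C\le|u|\le K^{1-c_0/3}$, we use Proposition 5.1(b) instead. Outside an event of probability $O(K^{-q})$, the event $\mathcal A_n$ then implies $|X_K|\ge c|u|$ for one of the profiles. We conclude with Markov's inequality, noting that $|u|=O(K\log K)$ on $R$. ∎

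### 6.3 The limiting posterior

The last step is Le Cam's classical argument, see [24, Chapter 10].

**Proof of Theorem 2.3.** The posterior density of $(u,\ell)$ is proportional to $L(u,\ell)\,\pi(\tau(u,\ell))$. Put
$$
L_\infty(u,\ell)=Z_\ell\exp(u\cdot\Delta_n-\tfrac12u^{\mathsf T}\mathcal Iu).
$$
The variable $L(u,\ell)$ has mean one, and so has its limit in law. It is therefore uniformly integrable.

For $|u|\le M'$, on the event $\{|\Delta_n|\le M\}$ we have $L_\infty\le e^{MM'}Z_\ell$. Hence (2.2) holds in $L^1$ on this event, with expectations bounded uniformly in $(u,\ell)$. Dominated convergence and the tightness of $\Delta_n$ give
$$
\iint_{|u|\le M'}\big|L(u,\ell)\,\pi(\tau(u,\ell))-L_\infty(u,\ell)\,\pi(t_0,\nu_0,\ell)\big|\,\mathrm du\,\mathrm d\ell\to0
$$
in probability, for every $M'$. By Lemma 6.1, for large $M'$,
$$
\mathbb E\Big[1_{\mathcal A_n}\iint_{|u|>M'}L(u,\ell)\,\pi(\tau(u,\ell))\,\mathrm du\,\mathrm d\ell\Big]\le C/M'.
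$$
The corresponding tail for $L_\infty$ is small in probability, since $\mathcal I$ is positive definite. Thus the two unnormalised densities merge in $L^1(\mathrm du\,\mathrm d\ell)$. The total mass of the second is bounded away from zero in probability, so normalisation proves the theorem. ∎

**Proof of Corollary 2.4.** For known $\sigma$ and $\nu_0$ we have $t-t_0=-\nu_0\log(\ell/\ell_0)$. The model is therefore the curve $u_2=0$, $\ell=\ell_0e^{-u_1/(\nu_0K)}$.

For fixed $u_1$ we have $F_{\nu_0,\ell}\to1$ in $L^1$. By (6.3), the likelihood ratio along the curve is
$$
\exp(u_1\Delta_{n,1}-\tfrac12u_1^2\mathcal I_{11})+o_{\mathbb P}(1).
$$
Lemma 6.1 is uniform in $\ell$. Hence the preceding proof applies with a single integral over $u_1$.

It remains to compute $\mathcal I_{11}$. For a unit vector $e$,
$$
\int_0^\infty\Big(\frac{(v\cdot e)^2}{(v\cdot e)^2+r^{2\alpha}}\Big)^2r\,\mathrm dr=\frac{\Gamma(1/\alpha)\,\Gamma(2-1/\alpha)}{2\alpha}\,|v\cdot e|^{2/\alpha}.
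$$
The integral of $|v\cdot e|^{2/\alpha}$ over the unit circle is
$$
2\sqrt\pi\,|v|^{2/\alpha}\,\frac{\Gamma(1/2+1/\alpha)}{\Gamma(1+1/\alpha)} .
$$
Combining these identities and integrating over $D$ gives the stated formula. ∎

## 7 Conclusions

We determined the asymptotic posterior of the Matérn hyperparameters in the Darcy problem on the unit square, for a positive source and true smoothness at least $1/2$. The information is carried by the frequencies at which pressure signal and noise are comparable. It is given by an explicit functional of the pressure gradient. The nonlinearity requires corrections in the proof, but it does not alter the local form of this functional, even for the exponential covariance. The rate $n^{-1/5}$ for the correlation length in that case is a property of the data, and no sampler or surrogate can improve it.

The results are asymptotic and concern the correctly specified, untruncated model. They give no error bound for a particular sample size or Karhunen–Loève truncation. We have not treated smoothness below $1/2$, sources that vanish or change sign, other domains, or three space dimensions.

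## Appendix A. Proofs of auxiliary results

**Proof of Lemma 2.5.** Let $\zeta$ be a smooth radial cut-off that equals one for $|x|\le1/4$ and vanishes for $|x|\ge1/2$. For $L>6$, the $L$-periodisation of $\zeta(\cdot/L)c_\tau$ agrees with $c_\tau$ on $\overline D-\overline D$. Let $m_\tau^2$ be the Fourier transform of $\zeta(\cdot/L)c_\tau$.

Away from the origin, $c_\tau$ and its derivatives in $x$ and $\tau$ decay exponentially, uniformly on $R$. Hence the Fourier transform of $(1-\zeta(\cdot/L))c_\tau$ and its gradient in $\tau$ are bounded by $C_qe^{-cL}\langle k\rangle^{-q}$, for every $q$.

For large $L$, this is at most $\frac12\langle k\rangle^{-2}$ times the spectral density $e^{2t}(2\nu/\ell^2+|k|^2)^{-\nu-1}$. Thus $m_\tau^2>0$, and taking logarithms gives the expansion. ∎

**Proof of Lemma 2.6.** (a) The bounds on norm and rank are immediate. Moreover,
$$
\|\mathrm{Op}(b)\|_{\mathrm{HS}}^2=|\mathbb T|^{-1}\sum_k\int_{\mathbb T}|b(x,k/K)|^2\,\mathrm dx,
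$$
which is a Riemann sum. The commutator of $\beta_K$ with a fixed trigonometric polynomial has Hilbert–Schmidt norm $O(1)$. By approximation in $L^2$, its commutator with a bounded function has Hilbert–Schmidt norm $o(K)$. This gives the rules for adjoints and products.

(b) Let $B=\mathrm{Op}(b)$. Diagonalising $B+B^*$ gives $Q_K(b)=\sum_jd_j(N_j^2-1)$ with independent standard Gaussians $N_j$. Here $\max_j|d_j|=O(1/K)$ and $2\sum_jd_j^2\to[b]^2$. Lyapunov's theorem gives the limit. It is stable, since $Q_K(b)$ is eventually independent of any fixed finite set of Fourier coefficients of $\xi$.

The transformed noise has covariance $1+E$, where $E=(B+B^*)/K+BB^*/K^2$. Therefore
$$
\begin{aligned}
\log\Lambda_K(b)&=\tfrac12\langle\Xi,E(1+E)^{-1}\Xi\rangle-\tfrac12\log\det(1+E)\\
&=\tfrac12\big(\langle\Xi,E\Xi\rangle-\operatorname{tr}E\big)-\tfrac14\operatorname{tr}E^2+o_{\mathbb P}(1).
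\end{aligned}
$$
Since $\|BB^*/K^2\|_{\mathrm{HS}}=O(1/K)$, this is the claimed expansion. The densities and their limit in law have mean one, which implies uniform integrability. ∎

**Proof of Lemma 3.1.** We work on the reflected torus. Let $p=G(\theta)$, $p'=G(\theta')$ and $d=\|p-p'\|_{H^1}$. We may assume $d\le1$. The function $h=e^{\theta'-\theta}-1$ satisfies
$$
\nabla\cdot(hJ)=\nabla\cdot\big(e^{\theta'}\nabla(p-p')\big).
$$
Let a subscript $\delta$ denote mollification at scale $\delta$. Since $h,J\in C^{2/5}$, we have
$$
|(hJ)_\delta-h_\delta J_\delta|\lesssim\delta^{4/5},\qquad|\nabla(h_\delta p)|\lesssim\delta^{-3/5}.
$$
Test the mollified equation with $h_\delta p$ and use $\nabla\cdot J_\delta=-f_\delta$. This gives
$$
\tfrac12\int h_\delta^2\,(J_\delta\cdot\nabla p+f_\delta p)=\int h_\delta J_\delta\cdot\nabla(h_\delta p)\lesssim\delta^{1/5}+\delta^{-3/5}d .
$$
Removing the mollifiers on the left costs $O(\mathcal M\delta^{2/5})$. By the maximum principle, $fp\ge0$. Optimising over $\delta$, we obtain
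$$
\int_Dh^2|\nabla p|^2\lesssim d^{1/4}.
$$

There is a disc $U\subset D$ of radius $r\gtrsim\|h\|_\infty^{5/2}$ on which $|h|\ge\|h\|_\infty/2$. Testing (2.1) with a bump function on $U$ gives $r^2\lesssim\|\nabla p\|_{L^2(U)}$. Hence $\|h\|_\infty^{12}\lesssim d^{1/4}$, and the claim follows. ∎

**Proof of Lemma 3.4.** (a) The bound for $\vartheta$ is Bernstein's inequality. Let $p=G(\vartheta)$, fix an interior point $x_0$, and put
$$
w(x)=p(x)-p(x_0)-v(x_0)\cdot(x-x_0).
$$
On the disc of radius $1/K_\flat$ around $x_0$ we have $|w|\lesssim K_\flat^{-1-s}$ and
$$
-\Delta w-\nabla\vartheta\cdot\nabla w=e^{-\vartheta}f+\nabla\vartheta\cdot v(x_0).
$$
Rescale this disc to the unit disc. All derivatives of the coefficients are then $\lesssim1$, and the right-hand side and its derivatives are $\lesssim K_\flat^{-1-s}$. Interior elliptic estimates give the bound for $v$.

(b) The kernel of $\beta_K$ decays rapidly at the scale $1/K$. Hence all computations can be localised inside $D$, with errors smaller than any power of $K$. Let $z$ be bounded, and let $|\partial^\gamma g|\lesssim K_\flat^{|\gamma|+1}$ for all $\gamma$. Taylor expansion of $g$ under the convolution gives, for $q'$ large,
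$$
\beta_K(gz)=\sum_{|\gamma|<q'}\frac{K^{-|\gamma|}\partial^\gamma g}{\gamma!}\,\big((-i\partial)^\gamma\beta\big)_Kz+O(\mathcal MK^{-q}\|z\|_\infty). \tag{A.1}
$$
The function $p_1=G'(\vartheta)h$ satisfies $\|p_1\|_{C^1}\lesssim\|h\|_{C^s}$ and
$$
-\Delta p_1=\nabla\cdot(vh)-(\nabla\cdot v+e^{-\vartheta}f)\,h+\nabla\vartheta\cdot\nabla p_1 .
$$
Apply $K^{-1}(\beta/|\omega|^2)_K$ to this equation and use (A.1). The left-hand side becomes $K\beta_Kp_1$. The first two terms on the right give the leading term and terms of the stated form.

The third term gives a sum of products of a small factor $K^{-|\gamma|}\partial^\gamma\vartheta$ with $K\beta'_Kp_1$. Here $\beta'$ is a profile whose parity is $(-1)^{|\gamma|}$ times that of $\beta$. We repeat the expansion for each $K\beta'_Kp_1$. Every repetition preserves the parity rule and gains a factor $\lesssim K^{-s}$. After finitely many steps, the terms that still contain $p_1$ belong to the remainder. ∎

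## References

[1] M. Bachmayr, A. Cohen and G. Migliorati. Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. *J. Fourier Anal. Appl.* 24, 2018.

[2] V. I. Bogachev. *Gaussian Measures.* American Mathematical Society, 1998.

[3] A. Bonito, A. Cohen, R. DeVore, G. Petrova and G. Welper. Diffusion coefficients estimation for elliptic partial differential equations. *SIAM J. Math. Anal.* 49, 2017.

[4] H.-S. Chen, D. G. Simpson and Z. Ying. Infill asymptotics for a stochastic process model with measurement error. *Statist. Sinica* 10, 2000.

[5] P. Constantin, W. E and E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.* 165, 1994.

[6] M. M. Dunlop, T. Helin and A. M. Stuart. Hyperparameter estimation in Bayesian MAP estimation: parameterizations and consistency. arXiv:1905.04365.

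[7] M. M. Dunlop, M. A. Iglesias and A. M. Stuart. Hierarchical Bayesian level set inversion. *Stat. Comput.* 27, 2017.

[8] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2001.

[9] M. Giordano and R. Nickl. Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem. *Inverse Problems* 36, 2020.

[10] A. Gloter and J. Jacod. Diffusions with measurement errors, I and II. *ESAIM Probab. Stat.* 5, 2001.

[11] E. Gobet. Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli* 7, 2001.

[12] V. V. Jikov, S. M. Kozlov and O. A. Oleinik. *Homogenization of Differential Operators and Integral Functionals.* Springer, 1994.

[13] P. K. Kitanidis and E. G. Vomvoris. A geostatistical approach to the inverse problem in groundwater modeling (steady state) and one-dimensional simulations. *Water Resour. Res.* 19, 1983.

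[14] J. Latz, M. Eisenberger and E. Ullmann. Fast sampling of parameterised Gaussian random fields. arXiv:1804.11157.

[15] C. Li. Bayesian fixed-domain asymptotics for covariance parameters in a Gaussian process model. arXiv:2010.02126.

[16] C. Li, S. Sun and Y. Zhu. Fixed-domain posterior contraction rates for spatial Gaussian process model with nugget. arXiv:2207.10239.

[17] A. Magra, F. van der Meulen and A. van der Vaart. Semi-parametric Bernstein–von Mises theorem in a parabolic PDE problem. arXiv:2602.00889.

[18] R. Nickl and G. P. Paternain. On some information-theoretic aspects of non-linear statistical inverse problems. *Proc. Int. Cong. Math.*, 2022.

[19] O. Papaspiliopoulos, G. O. Roberts and M. Sköld. A general framework for the parametrization of hierarchical models. *Statist. Sci.* 22, 2007.

[20] N. Polette, O. Le Maître, P. Sochala and A. Gesret. Change of measure for Bayesian field inversion with hierarchical hyperparameters sampling. arXiv:2404.12688.

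[21] T. Shibata, M. C. Koch and K. Fujisawa. Hierarchical Bayesian inversion using the Karhunen–Loève expansion with analytical eigenpairs of the squared exponential kernel. arXiv:2607.12387.

[22] I. Sraj, O. P. Le Maître, O. M. Knio and I. Hoteit. Coordinate transformation and polynomial chaos for the Bayesian inference of a Gaussian process with parametrized prior covariance function. *Comput. Methods Appl. Mech. Engrg.* 298, 2016.

[23] W. Tang, L. Zhang and S. Banerjee. On identifiability and consistency of the nugget in Gaussian spatial process models. arXiv:1908.05726.

[24] A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.

[25] H. Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* 99, 2004.
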